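# CAPS: A Dimension-Aware Method for Bilinear Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of first-order queries needed to solve $\min_x\max_y g(x)+\langle x,Ay\rangle-h(y)$, with $g$ and $h$ smooth and strongly convex, in terms of the condition numbers and the dimensions $d_x,d_y$. Our deterministic algorithm makes
$$\tilde O\Big(\min\Big\{\tfrac{\|A\|}{\sqrt{\mu_x\mu_y}},d_x,d_y\Big\}+\min\{\sqrt{\kappa_x},d_x\}+\min\{\sqrt{\kappa_y},d_y\}\Big)$$
queries. The three terms separately count matrix-vector products, gradients of $g$ and gradients of $h$. The bound never exceeds the optimal dimension-free rate. When one block is small, it improves the best known bound $\tilde O(d_x+\sqrt{d_x\kappa_y})$ to $\tilde O(d_x+\sqrt{\kappa_y})$. At high accuracy, all three counts are optimal among deterministic algorithms up to absolute constants.

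## 1 Introduction

Our subject is the problem
$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}} f(x,y)=g(x)+\langle x,Ay\rangle-h(y).\tag{1}$$
It covers regularized empirical risk minimization, policy evaluation and regularized Lagrangians of linearly constrained programs. In such applications one block is often much smaller than the other.

Let $g$ be $L_x$-smooth and $\mu_x$-strongly convex, let $h$ be $L_y$-smooth and $\mu_y$-strongly convex, and write
$$\kappa_x=L_x/\mu_x,\qquad \kappa_y=L_y/\mu_y,\qquad \|A\|\le\chi\sqrt{\mu_x\mu_y}.$$
Xie, Han and Zhang [1] solved (1) with $\tilde O(\chi+\sqrt[4]{\kappa_x\kappa_y(\kappa_x+\kappa_y)})$ gradients and matrix-vector products, where $\tilde O$ hides logarithmic factors. Later work [2–5] reached $O((\chi+\sqrt{\kappa_x}+\sqrt{\kappa_y})\log\frac1\varepsilon)$. This matches the lower bound of [6], but that bound requires dimensions at least as large as the number of queries.

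In low dimension one can do better. Cutting planes minimize a function of $d$ variables with $\tilde O(d)$ queries [7], so an uncoupled block costs $\tilde O(\min\{\sqrt\kappa,d\})$. The difficulty is to keep this cost when the blocks are coupled. Nesting an accelerated method inside a cutting-plane method costs $\tilde O(d_x\sqrt{\kappa_y})$ [8]. Fomin and Gasnikov [9] recently obtained $\tilde O(d_x+\sqrt{d_x\kappa_y})$ for general couplings and left open whether the mixed term is necessary.

We show that no mixed term is needed for (1). Our method, Cut-or-Accelerate Proximal Splitting (CAPS), reaches relative error $\varepsilon$ with
$$
\begin{aligned}
N_g&=O\big(\min\{\sqrt{\kappa_x}\log\tfrac1\varepsilon,\ d_x\log\tfrac{\kappa_x}\varepsilon\}\big)&&\text{gradients of }g,\\
N_h&=O\big(\min\{\sqrt{\kappa_y}\log\tfrac1\varepsilon,\ d_y\log\tfrac{\kappa_y}\varepsilon\}\big)&&\text{gradients of }h,\\
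N_A&=O\big(\min\{(1+\chi)\log\tfrac1\varepsilon,\ d_x,\ d_y\}\big)&&\text{products with }A,A^\top.
\end{aligned}\tag{2}
$$
The gain over earlier bounds can be polynomial (Table 1). The main new ingredient is a cutting-plane routine that serves all proximal steps of the outer method with a total of $O(d\log\frac\kappa\varepsilon)$ gradients, however many steps there are.

The result concerns oracle complexity. As in the center-of-gravity method and in [9], integrals and centroids are treated as free, and we make no claim about their arithmetic cost.

Section 2 fixes the model and Section 3 discusses earlier work. Section 4 describes two routines that replace the proximal operator. Section 5 combines them and states the lower bounds, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\log$ for the natural logarithm. A function is $L$-smooth if its gradient is $L$-Lipschitz. It is $\mu$-strongly convex if it remains convex after subtracting $\frac\mu2\|\cdot\|^2$.

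For $z=(x,y)$ put $\|z\|_\mu^2=\mu_x\|x\|^2+\mu_y\|y\|^2$. Let $z^*=(x^*,y^*)$ be the saddle point. An algorithm is given $L_x,L_y,\mu_x,\mu_y,\chi$, a point $z_0$ and a bound $R\ge\|z_0-z^*\|_\mu$. By strong monotonicity, $R^2=\|\nabla_xf(z_0)\|^2/\mu_x+\|\nabla_yf(z_0)\|^2/\mu_y$ is always a valid choice.

**Definition 1.** A point $\hat z$ is an *$\varepsilon$-solution* if $\|\hat z-z^*\|_\mu\le\varepsilon R$.

An $\varepsilon$-solution satisfies $\|\hat x-x^*\|+\|\hat y-y^*\|\le\varepsilon R\sqrt{1/\mu_x+1/\mu_y}$. The left side is the error measure of [1].

There are three oracles:
$$x\mapsto\nabla g(x),\qquad y\mapsto\nabla h(y),\qquad (x,y)\mapsto(Ay,A^\top x).$$
We count their calls by $N_g,N_h,N_A$. The *joint oracle* of [1] returns all three answers at once, so $N_g+N_h+N_A$ also bounds the complexity in that model. Our algorithm uses no function values or proximal operators.

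**Normalization.** Replace $f$ by $R^{-2}f(x_0+Rx/\sqrt{\mu_x},\,y_0+Ry/\sqrt{\mu_y})$. After one product call, the new linear terms can be absorbed into $g$ and $h$. We may therefore assume
$$\mu_x=\mu_y=1,\qquad \|A\|\le\chi,\qquad z_0=0,\qquad \|z^*\|\le R=1.$$
The functions $G=g-\frac12\|\cdot\|^2$ and $H=h-\frac12\|\cdot\|^2$ are convex, and are $\kappa_x$-smooth and $\kappa_y$-smooth respectively. The map $S(x,y)=(Ay,-A^\top x)$ is skew-symmetric with $\|S\|\le\chi$. The saddle point satisfies
$$z^*+(\nabla G(x^*),\nabla H(y^*))+Sz^*=0.\tag{3}$$

We also need Grünbaum's inequality in its log-concave form.

**Lemma 1** ([11, Lemma 5.12]). *Under a log-concave probability density on $\mathbb R^n$, every half-space containing the centroid has probability at least $1/e$.*

## 3 Related Work

With proximal access to $g$ and $h$, Chambolle and Pock [12] solve (1) in $\tilde O(1+\chi)$ steps. With gradients only, the bounds of Wang and Li [13] and of [1] were improved to the optimal dimension-free rate in [2–4]. Kovalev and Borodich [5] separated the three counts. Their result corresponds to the first entry of each minimum in (2).

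For problems with one small block, the closest results are those of Gladin et al. [8] and Fomin and Gasnikov [9]. Both allow nonlinear couplings, and [9] needs neither smoothness nor strong convexity in the small block. We answer the question in [9] only for the class (1). Dong et al. [10] obtain a query count that is additive in the dimensions for sums of nonsmooth functions of few variables, without acceleration.

**Table 1.** Total queries for (1), with logarithmic factors omitted. The example has $d_x=n$, $\kappa_y=\chi=n^2$ and $\kappa_x=d_y=n^4$.

| Reference | Queries | Example |
|---|---|---|
| Cutting planes on both blocks | $d_x+d_y$ | $n^4$ |
| Xie, Han and Zhang [1] | $\chi+\sqrt[4]{\kappa_x\kappa_y(\kappa_x+\kappa_y)}$ | $n^{5/2}$ |
| Dimension-free optimal methods [2–5] | $\chi+\sqrt{\kappa_x}+\sqrt{\kappa_y}$ | $n^2$ |
| Gladin et al. [8] | $d_x\sqrt{\kappa_y}$ | $n^2$ |
| Fomin and Gasnikov [9] | $\min\{d_x+\sqrt{d_x\kappa_y},\ \sqrt{\kappa_y}+d_x(1+\chi)\}$ | $n^{3/2}$ |
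| **This paper** (Theorems 5 and 6) | $\min\{\chi,d_x,d_y\}+\min\{\sqrt{\kappa_x},d_x\}+\min\{\sqrt{\kappa_y},d_y\}$ | $n$ |

Several of our tools are borrowed. The outer loop is Tseng's forward-backward-forward method [14]. The accelerated routine is Nesterov's method [20], arranged as in gradient sliding [5, 15]. Adding up integral inequalities for interconnected components is the dissipativity argument of Willems [17].

The cutting routine uses the affine functions behind Fitzpatrick's representation of monotone operators [16]. It also uses continuous exponential weights [21] and cuts at the centroid of an exponentially tilted body, as in [10]. What is new is their combination into the guarantee of Theorem 3, and the resulting bound (2).

Our lower bounds adapt known constructions. One uses resisting oracles [7], local smoothing [18] and nested cubes, which also appear in the all-dimensions analysis of smooth convex minimization in [19]. The other uses the chain of [6]. We prove them to certify (2) under Definition 1 and claim no novelty for these constructions.

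## 4 Algorithm Components

In this section $G:\mathbb R^d\to\mathbb R$ is convex and $\kappa$-smooth with $\kappa\ge1$. The point $x^*$ is unknown, $\|x^*\|\le1$, and $p^*=\nabla G(x^*)$. Fix $m>0$ and a horizon $T\ge1$.

A *responder* for $G$ receives finitely many requests, one at a time, and keeps its state between them. Request $k$ consists of a vector $b_k$ and an interval $[T_{k-1},T_k)$, where $0=T_0<\dots<T_K=T$. The responder answers with a piecewise constant path $x(t)$ on that interval. Define
$$p(t)=b_k-m\,x(t)\quad(T_{k-1}\le t<T_k),\qquad I_G(t)=\int_0^t\langle p(t')-p^*,\,x(t')-x^*\rangle\,dt'.$$

If $x(t)$ were the exact proximal point $\arg\min_x\{G(x)+\frac m2\|x\|^2-\langle b_k,x\rangle\}$, we would have $p(t)=\nabla G(x(t))$ and $I_G\ge0$. Our responders guarantee only an approximate form of this last inequality. They need not approximate any individual proximal point.

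### 4.1 The Accelerated Responder

The first responder makes its queries on its own time grid, which is independent of the requests.

> **Algorithm 1 (accelerated responder).**
>
> Set $J=\lceil3\sqrt\kappa\operatorname{arsinh}\sqrt T\rceil$, $\eta=J^{-1}\operatorname{arsinh}\sqrt T$, $t_j=\sinh^2(j\eta)$ and $c_0=\hat x_0=0$.
>
> For $j=1,\dots,J$, with $\tau_j=t_j-t_{j-1}$ and $\alpha_j=\tau_j/t_j$:
> 1. Query $\nabla G$ at $\xi_j=(1-\alpha_j)\hat x_{j-1}+\alpha_jc_{j-1}$.
> 2. For $t\in[t_{j-1},t_j)$, with $k$ the request containing $t$, answer the solution $x(t)$ of
> $$b_k-m\,x(t)=\nabla G(\xi_j)+\frac{1+t_{j-1}}{\tau_j}\,(x(t)-c_{j-1}).$$
> 3. Let $c_j$ be the mean of $x(t)$ on $[t_{j-1},t_j)$. Set $\hat x_j=(1-\alpha_j)\hat x_{j-1}+\alpha_jc_j$.

**Theorem 2.** *For any requests, Algorithm 1 makes $J$ queries and satisfies*
$$I_G(T)+\frac12\int_0^T\|x(t)-x^*\|^2dt\ge-\frac12.$$

The proof is in Appendix A.

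### 4.2 The Cutting Responder

The second responder localizes the triple $\zeta^*=(x^*,p^*,\langle x^*,p^*\rangle)\in\mathbb R^{2d+1}$. For $\zeta=(u,v,s)$ define
$$\ell_{x,p}(\zeta)=s-\langle p,u\rangle-\langle x,v\rangle+\langle x,p\rangle=s-\langle u,v\rangle+\langle p-v,x-u\rangle.\tag{4}$$
This function is affine in $\zeta$, and $\ell_{x,p}(\zeta^*)=\langle p-p^*,x-x^*\rangle$. It plays two roles. For an answer $(x,p)$, its value at $\zeta^*$ is the integrand of $I_G$. For a queried pair $(\xi,\nabla G(\xi))$, it is nonnegative at $\zeta^*$ and so defines a valid cut.

We write $|\nu|$ for the total mass of a measure $\nu$.

> **Algorithm 2 (cutting responder).**
>
> Query $\nabla G(0)$ and subtract it from all later gradients and from every $b_k$. Set $t=0$ and $\beta=(2d+1)\log(12\kappa T)$. Let $\nu$ be the uniform probability measure on
> $$\mathcal K_0=\{(u,v,s):\|u\|\le2,\ \|v\|\le2\kappa,\ |s|\le2\kappa\}.$$
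> On request $k$, repeat the following while $t<T_k$:
> 1. For $a>0$ define
> $$Z(a,x)=\frac1{|\nu|}\int e^{-\beta a\,\ell_{x,\,b_k-mx}}\,d\nu,\qquad \phi(a)=\min_xZ(a,x).$$
> 2. If $\phi(T_k-t)\le5/4$, take $a=T_k-t$. Otherwise take the smallest $a$ with $\phi(a)=5/4$.
> 3. Let $x$ minimize $Z(a,\cdot)$ and put $p=b_k-mx$. Answer $x$ on $[t,t+a)$. Update $\nu\leftarrow e^{-\beta a\ell_{x,p}}\nu$ and $t\leftarrow t+a$.
> 4. If $\phi(a)>1$, make a *cut*: compute the centroid $(\bar u,\bar v,\bar s)$ of the updated $\nu$, query $\nabla G(\bar u)$, and restrict $\nu$ to $\{\ell_{\bar u,\nabla G(\bar u)}\ge0\}$.

**Theorem 3.** *Algorithm 2 is well defined and answers every request in finitely many steps. If it makes $n$ cuts in total, then*
$$I_G(T)\ge\frac{n}{5\beta}-2.$$

The proof is in Appendix B. The theorem does not bound $n$ by itself. It says that many cuts force $I_G(T)$ to be large, which the outer method will rule out.

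## 5 Methodology

We first connect two responders through a splitting method and prove (2). We then compare (2) with lower bounds.

### 5.1 Cut-or-Accelerate Proximal Splitting

> **Algorithm 3 (CAPS).**
>
> Set $T=20/\varepsilon^2$, $\lambda=1+2\chi$, $m=1+\lambda$, $K=\lceil5\lambda\log(1+T)\rceil$, $T_k=(1+T)^{k/K}-1$ and $w_0=0$.
>
> For each of $G$ and $H$, start Algorithm 1 or Algorithm 2, whichever has the smaller query bound in Theorem 5. If $\min\{d_x,d_y\}<2K$, recover $A$ with $\min\{d_x,d_y\}$ product calls and compute all later products without the oracle.
>
> For $k=1,\dots,K$:
> 1. Set $(b_k,b_k')=\lambda w_{k-1}-Sw_{k-1}$.
> 2. Send $b_k$ to the responder for $G$ and $b_k'$ to the responder for $H$, both with the interval $[T_{k-1},T_k)$. Let $z(t)=(x(t),y(t))$ be their answers, and let $\bar z_k$ be the mean of $z(t)$ on this interval.
> 3. Set $w_k=\bar z_k-\lambda^{-1}(S\bar z_k-Sw_{k-1})$.
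>
> Output $\hat z=\frac1T\int_0^Tz(t)\,dt$.

The outer loop satisfies an inequality of the same kind as the responders. For $t\in[T_{k-1},T_k)$ put
$$r(t)=Sw_{k-1}+\lambda(z(t)-w_{k-1}).$$

**Lemma 4.** *Whatever the responders answer,*
$$\int_0^T\Big(\langle r(t)-Sz^*,z(t)-z^*\rangle+\frac14\|z(t)-z^*\|^2\Big)dt\ge-\frac18.$$

The proof is in Appendix C. We can now prove the main theorem.

**Theorem 5.** *Let $0<\varepsilon\le1/2$ and $T=20/\varepsilon^2$. For all dimensions and condition numbers, CAPS returns an $\varepsilon$-solution of (1) with*
$$
\begin{aligned}
N_g&\le\min\big\{\lceil3\sqrt{\kappa_x}\operatorname{arsinh}\sqrt T\rceil,\ 1+25(2d_x+1)\log(12\kappa_xT)\big\},\\
N_h&\le\min\big\{\lceil3\sqrt{\kappa_y}\operatorname{arsinh}\sqrt T\rceil,\ 1+25(2d_y+1)\log(12\kappa_yT)\big\},\\
N_A&\le1+\min\big\{2\lceil5(1+2\chi)\log(1+T)\rceil,\ d_x,\ d_y\big\}.
\end{aligned}
$$
*In particular, the three bounds in (2) hold simultaneously.*

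*Proof.* Let $p(t)=b_k-mx(t)$ and $p'(t)=b_k'-my(t)$. Since $m=1+\lambda$, Step 1 gives
$$z(t)+(p(t),p'(t))+r(t)=0.$$
Subtract (3), take the inner product with $z(t)-z^*$, and integrate:
$$\int_0^T\|z-z^*\|^2dt+I_G(T)+I_H(T)+\int_0^T\langle r-Sz^*,z-z^*\rangle\,dt=0.\tag{5}$$

Put $\beta_x=(2d_x+1)\log(12\kappa_xT)$. Let $n_x$ be the number of cuts made for $G$, with $n_x=0$ if Algorithm 1 is used. By Theorem 2 or Theorem 3,
$$I_G(T)\ge\frac{n_x}{5\beta_x}-2-\frac12\int_0^T\|x-x^*\|^2dt.$$
The analogous inequality holds for $H$. Substituting these two inequalities and Lemma 4 into (5) yields
$$\frac14\int_0^T\|z-z^*\|^2dt+\frac{n_x}{5\beta_x}+\frac{n_y}{5\beta_y}\le4+\frac18<5.$$

All three terms on the left are nonnegative. By Jensen's inequality, $\|\hat z-z^*\|^2\le20/T=\varepsilon^2$. Moreover $n_x\le25\beta_x$ and $n_y\le25\beta_y$.

Algorithm 1 makes $J$ queries, and Algorithm 2 makes one query more than it makes cuts. This gives the bounds on $N_g$ and $N_h$. The normalization takes one product call, and the rest of the algorithm takes at most $\min\{2K,d_x,d_y\}$. ∎

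In particular, $O(d_x\log\frac{\kappa_x}\varepsilon+\sqrt{\kappa_y}\log\frac1\varepsilon)$ queries always suffice, regardless of $\|A\|$ and $d_y$.

### 5.2 Lower Bounds

Put $D_x=\min\{d_x,\sqrt{\kappa_x}\}$ and $D_y=\min\{d_y,\sqrt{\kappa_y}\}$. The next theorem makes no linear span assumption. Its proof is in Appendix D.

**Theorem 6.** *Let $d_x,d_y\ge2$ and $0<\varepsilon\le1/256$. Consider a deterministic algorithm that returns an $\varepsilon$-solution of every instance with the given dimensions and parameters. Each bound below holds in the worst case, even if the other two oracles are free.*

1. *If $\kappa_x\ge256$, then $N_g=\Omega\big(D_x\log\frac{\sqrt{\kappa_x}}{D_x\varepsilon}\big)$. The symmetric statement holds for $N_h$.*
2. *If $\chi\ge2$, then $N_A\ge\min\{d_x/2,\ d_y/2,\ \chi\log\frac1\varepsilon-1\}$.*

**Corollary 7.** *Let $d_x,d_y,\chi\ge2$ and $\kappa_x,\kappa_y\ge256$. If $\varepsilon\le1/\max\{256,D_x,D_y\}$, each count in (2) is optimal among deterministic algorithms up to an absolute constant, and their sum is optimal for the joint oracle. For every $\varepsilon\le1/256$, the same holds up to additive terms $O(D_x\log D_x)$ in $N_g$ and $O(D_y\log D_y)$ in $N_h$.*

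*Proof.* The bounds on $N_A$ match directly, as do those on $N_g$ when $d_x\ge\sqrt{\kappa_x}$. If $d_x<\sqrt{\kappa_x}$, then
$$d_x\log\frac{\kappa_x}\varepsilon\le2d_x\log\frac{\sqrt{\kappa_x}}{d_x\varepsilon}+2d_x\log d_x.$$
For $\varepsilon\le1/d_x$, the last term is at most the preceding one. The argument for $N_h$ is the same. Finally, $N$ joint calls can be simulated by $N$ calls to each oracle, so all three lower bounds apply to the joint oracle. ∎

## 6 Conclusion

In a bilinear saddle point problem, each block can be handled by acceleration or by cutting planes, and the resulting query costs add. This determines the deterministic oracle complexity of (1) at high accuracy, including in the low-dimensional and mixed regimes.

We have not removed the additive $D\log D$ gap at low accuracy, proved randomized lower bounds, or analyzed an efficient implementation of Algorithm 2. Our argument also does not settle whether an additive bound holds for the general couplings of [9].

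## Appendix A. Proof of Theorem 2

The grid satisfies $t_0=0$ and $t_J=T$. The addition formulas give
$$\tau_j=\sinh\eta\,\sinh((2j-1)\eta),$$
$$2\sqrt{t_j(1+t_{j-1})}=2\sinh(j\eta)\cosh((j-1)\eta)\ge\sinh((2j-1)\eta).$$
Since $\eta\le1/(3\sqrt\kappa)$, we have $\sinh\eta\le1/(2\sqrt\kappa)$. Therefore
$$\kappa\tau_j^2\le t_j(1+t_{j-1}).\tag{6}$$

Let $V(x)=G(x)-G(x^*)-\langle p^*,x-x^*\rangle\ge0$ and $e_j=\nabla V(\xi_j)=\nabla G(\xi_j)-p^*$. Note that $\hat x_j-\xi_j=\alpha_j(c_j-c_{j-1})$. Use smoothness, and then the tangent inequality at $\xi_j$ evaluated at $\hat x_{j-1}$ and at $x^*$:
$$
\begin{aligned}
V(\hat x_j)&\le V(\xi_j)+\langle e_j,\hat x_j-\xi_j\rangle+\tfrac{\kappa\alpha_j^2}2\|c_j-c_{j-1}\|^2\\
&\le(1-\alpha_j)V(\hat x_{j-1})+\alpha_j\langle e_j,c_j-x^*\rangle+\tfrac{\kappa\alpha_j^2}2\|c_j-c_{j-1}\|^2.
\end{aligned}
$$
Multiplying by $t_j$ and applying (6) gives
$$\tau_j\langle e_j,c_j-x^*\rangle\ge t_jV(\hat x_j)-t_{j-1}V(\hat x_{j-1})-\tfrac{1+t_{j-1}}2\|c_j-c_{j-1}\|^2.\tag{7}$$

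On $[t_{j-1},t_j)$ we have $p(t)-p^*=e_j+\frac{1+t_{j-1}}{\tau_j}(x(t)-c_{j-1})$. Hence $\langle p-p^*,x-x^*\rangle+\frac12\|x-x^*\|^2$ is a fixed convex quadratic function of $x(t)$ there. By Jensen's inequality, its integral over this interval is at least
$$\tau_j\langle e_j,c_j-x^*\rangle+(1+t_{j-1})\langle c_j-c_{j-1},c_j-x^*\rangle+\tfrac{\tau_j}2\|c_j-x^*\|^2.$$
Apply (7) and the identity
$$2\langle c_j-c_{j-1},c_j-x^*\rangle=\|c_j-x^*\|^2-\|c_{j-1}-x^*\|^2+\|c_j-c_{j-1}\|^2.$$
The integral is then at least $E_j-E_{j-1}$, where
$$E_j=t_jV(\hat x_j)+\tfrac{1+t_j}2\|c_j-x^*\|^2.$$
Summing over $j$ finishes the proof, since $E_J\ge0$ and $E_0\le\frac12$. ∎

## Appendix B. Proof of Theorem 3

The initial shift does not change $p(t)-p^*$. We may therefore assume $\nabla G(0)=0$, so that $\|\nabla G(x)\|\le\kappa\|x\|$.

**Step 1: a set that is never cut.** Put $\theta=1/(6\kappa T)\le1/6$ and $s^*=\langle x^*,p^*\rangle$. Define
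$$\mathcal K_1=\{(u,v,s):\|u-x^*\|\le\theta,\ \|v-p^*\|\le\kappa\theta,\ |s-s^*-5\kappa\theta|\le\kappa\theta\}.$$
Since $\|x^*\|\le1$ and $\|p^*\|,|s^*|\le\kappa$, we have $\mathcal K_1\subset\mathcal K_0$. Also
$$\operatorname{vol}\mathcal K_1/\operatorname{vol}\mathcal K_0=(\theta/2)^{2d+1}=e^{-\beta}.$$

Consider a cut $\ell=\ell_{\bar u,\nabla G(\bar u)}$. We have $\|\bar u\|\le2$ and $\|\nabla G(\bar u)\|\le2\kappa$, and monotonicity of $\nabla G$ gives $\ell(\zeta^*)\ge0$. For $\zeta\in\mathcal K_1$,
$$\ell(\zeta)=\ell(\zeta^*)+(s-s^*)-\langle\nabla G(\bar u),u-x^*\rangle-\langle\bar u,v-p^*\rangle\ge4\kappa\theta-2\kappa\theta-2\kappa\theta=0.$$
Thus no cut removes any part of $\mathcal K_1$. In particular, $\nu$ always has positive mass and a log-concave density supported in $\mathcal K_0$.

**Step 2: each step is well defined.** By (4),
$$-\ell_{x,\,b_k-mx}(\zeta)=m\|x\|^2+\langle x,v-mu-b_k\rangle+\langle b_k,u\rangle-s.$$
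Hence $(\beta a)^{-1}\log Z(a,x)$ equals $m\|x\|^2$ plus a smooth convex function of $x$. Because $\mathcal K_0$ is bounded, that function has absolute value at most $C(1+\|x\|)$, with $C$ independent of $a$.

So $Z(a,\cdot)$ has a unique minimizer, which lies in a ball independent of $a$. Since $Z$ is jointly continuous and $Z(0,\cdot)=1$, the function $\phi$ is continuous and tends to $1$ as $a\downarrow0$. The step length in line 2 therefore exists and lies in $(0,T_k-t]$.

**Step 3: every cut reduces the mass.** Let $\nu'$ be the measure after line 3, and let $\bar\zeta=(\bar u,\bar v,\bar s)$ be its centroid. Then $|\nu'|=\phi(a)|\nu|$. The condition $\nabla_xZ(a,x)=0$ reads $2mx+\bar v-m\bar u-b_k=0$, that is,
$$p-\bar v=m(x-\bar u).$$
By (4),
$$\ell_{x,p}(\bar\zeta)=\bar s-\langle\bar u,\bar v\rangle+m\|x-\bar u\|^2.\tag{8}$$
Jensen's inequality gives
$$\frac1{\phi(a)}=\frac1{|\nu'|}\int e^{\beta a\ell_{x,p}}\,d\nu'\ge e^{\beta a\ell_{x,p}(\bar\zeta)}.$$
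If $\phi(a)>1$, it follows that $\ell_{x,p}(\bar\zeta)<0$. Then (4) and (8) show that
$$\ell_{\bar u,\nabla G(\bar u)}(\bar\zeta)=\bar s-\langle\bar u,\bar v\rangle<0.$$

So the cut removes a half-space containing the centroid. By Lemma 1, a step with a cut multiplies the mass by at most $\frac54(1-\frac1e)<\frac45$. A step without a cut has $\phi(a)\le1$ and does not increase the mass. After a step ending at time $t$, with $n(t)$ cuts made so far,
$$|\nu|\le(4/5)^{n(t)}\le e^{-n(t)/5}.\tag{9}$$

**Step 4: a lower bound on the mass.** By Step 1, the density of $\nu$ on $\mathcal K_1$ is $e^{-\beta\Lambda}/\operatorname{vol}\mathcal K_0$, where
$$\Lambda(\zeta)=\int_0^t\ell_{x(t'),p(t')}(\zeta)\,dt'.$$
The function $\Lambda$ is affine. At the centroid $\zeta^*+(0,0,5\kappa\theta)$ of $\mathcal K_1$, it equals $I_G(t)+5\kappa\theta t\le I_G(t)+1$. Jensen's inequality on $\mathcal K_1$ gives
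$$|\nu|\ge e^{-\beta}e^{-\beta(I_G(t)+1)}.$$
Together with (9), this yields
$$n(t)\le5\beta\,(I_G(t)+2).\tag{10}$$

**Step 5: termination.** During request $k$, the integrand of $I_G$ is $\langle b_k-mx-p^*,x-x^*\rangle$, which is bounded above as a function of $x$. By (10), only finitely many cuts occur during this request. Every step that stops short of $T_k$ has $\phi(a)=5/4$ and makes a cut. Hence the request is answered in finitely many steps.

Taking $t=T$ in (10) proves the theorem. ∎

## Appendix C. Proof of Lemma 4

Define $\gamma$ by $1+\gamma=(1+T)^{1/K}$. Then $\gamma\le e^{1/(5\lambda)}-1\le1/(4\lambda)$. The $k$th interval has length $a_k=\gamma(1+\gamma)^{k-1}$.

On this interval the integrand is a convex quadratic function of $z(t)$. By Jensen's inequality, its integral is at least $a_k\Delta_k$, where
$$\Delta_k=\langle Sw_{k-1}+\lambda(\bar z_k-w_{k-1})-Sz^*,\ \bar z_k-z^*\rangle+\tfrac14\|\bar z_k-z^*\|^2.$$
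Skew-symmetry lets us replace $Sz^*$ by $S\bar z_k$. By the definition of $w_k$, the inner product then equals
$$\lambda\langle w_k-w_{k-1},\bar z_k-z^*\rangle=\tfrac\lambda2\big(\|w_k-z^*\|^2-\|w_{k-1}-z^*\|^2+\|\bar z_k-w_{k-1}\|^2-\|\bar z_k-w_k\|^2\big).$$

Since $\|S\|\le\lambda/2$, we have $\|\bar z_k-w_{k-1}\|\ge2\|\bar z_k-w_k\|$. Since $\lambda\ge1$,
$$\tfrac{3\lambda}2\|\bar z_k-w_k\|^2+\tfrac14\|\bar z_k-z^*\|^2\ge\tfrac18\|w_k-z^*\|^2\ge\tfrac{\lambda\gamma}2\|w_k-z^*\|^2.$$
Therefore
$$a_k\Delta_k\ge\tfrac\lambda2\big(a_{k+1}\|w_k-z^*\|^2-a_k\|w_{k-1}-z^*\|^2\big).$$
The sum over $k$ is at least $-\frac{\lambda\gamma}2\|z^*\|^2\ge-\frac18$. ∎

## Appendix D. Proof of Theorem 6

In each part we build two instances that give the same answers to all queries and whose solutions are too far apart to share an $\varepsilon$-solution. If the algorithm makes fewer queries than allowed, we add dummy queries. Notation is local to each part.

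### D.1 Gradient Queries

Take $A=0$ and $h=\frac12\|\cdot\|^2$, so that only $\nabla g$ carries information. Write $\kappa=\kappa_x$ and set
$$n=\min\{d_x-1,\lfloor\sqrt\kappa/16\rfloor\},\qquad J=\Big\lfloor\log_{80}\frac{\sqrt\kappa}{16n\varepsilon}\Big\rfloor\ge1.$$
We show that $nJ$ queries do not suffice. This proves the claim: $D_x/32\le n\le D_x$, and with $X=\sqrt\kappa/(D_x\varepsilon)\ge256$ we have $J\ge\frac12\log_{80}(X/16)\ge\frac14\log_{80}X$.

Put
$$\delta=\frac1{160n},\qquad \theta=\frac1{80},\qquad r_j=\theta^j,\qquad \omega=\frac{160n}{\kappa-1}\le\frac1n,\qquad \rho=\frac32\varepsilon\sqrt n.$$
Write $x=(u,\tau,v)\in\mathbb R^n\times\mathbb R\times\mathbb R^{d_x-n-1}$.

**The pieces.** Start with $c_0=0$ and $Q_0(u)=\|u\|^2/(2n)$. In stage $j=0,\dots,J-1$, write $w=(u-c_j)/r_j$, and call $\pi$ the *profile* of the function $Q_j(u)+r_j^2\pi(w)$. The stage has $n+1$ *pieces*, one wall and $n$ facets, with profiles
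$$2\|w\|_\infty-2\qquad\text{and}\qquad\sigma_{k_i}w_{k_i}-8\delta i\quad(i=1,\dots,n).$$
The ordering $k_1,\dots,k_n$ of the coordinates and the signs $\sigma\in\{\pm1\}^n$ are chosen anew in each stage, as described below.

Let $Q_{j+1}$ have profile $\frac{\langle\sigma,w\rangle}{2n}-\frac18$, and put $c_{j+1}=c_j-r_j\sigma/2$. By induction, $Q_j$ equals $\|u-c_j\|^2/(2n)$ plus a constant. Two facts hold for all choices of orderings and signs.

*(a) Relative to stage $j$, the function $Q_J$ and all pieces of later stages have profile at most*
$$\bar\pi(w)=\frac{\langle\sigma,w\rangle}{2n}-\frac18+2\theta\|w\|_\infty+\theta\le\|w\|_\infty.$$

To see this, assume by backward induction that these functions are at most $Q_{j+1}+2r_{j+1}\|u-c_{j+1}\|_\infty$, which is trivial for $j=J-1$. The bound $\|u-c_{j+1}\|_\infty\le r_j(\|w\|_\infty+\frac12)$ gives (a). The pieces of stage $j$ have profile at most $2\|w\|_\infty$, so the induction continues.

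*(b) On $B_j=\{\|u-c_j\|_\infty\le2r_j\}$, where $j\le J$, all pieces of stages before $j$ are at most $Q_j-3r_j^2$.*

This is vacuous for $j=0$. On $B_{j+1}\subset B_j$ we have $\|w+\sigma/2\|_\infty\le2\theta$. There, using the induction hypothesis, all pieces of stages up to $j$ have profile at most $-\frac12+2\theta$. The profile of $Q_{j+1}$ is at least $-\frac38-\theta$. The difference is at least $\frac18-3\theta\ge3\theta^2$, which proves (b).

**The answers.** Each stage handles $n$ queries. At the $i$th query $x=(u,\tau,v)$ of stage $j$, choose $k_i$ to maximize $|w_k|$ among the coordinates not yet used in this stage. Choose $\sigma_{k_i}$ so that $\sigma_{k_i}w_{k_i}=|w_{k_i}|$.

Let $\Phi_{\rm cur}$ be the maximum of all pieces defined so far, including the current wall. Put
$$\varphi_{\rm cur}(x)=\Phi_{\rm cur}(u)+\tfrac\omega2(|\tau|+\rho)^2+\tfrac\omega2\|v\|^2.$$
Answer $(x-x')/\delta$, where $x'=(u',\tau',v')$ minimizes $\varphi_{\rm cur}+\|\cdot-x\|^2/(2\delta)$.

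We claim that neither $Q_J$ nor any piece defined later exceeds $\Phi_{\rm cur}$ at $u'$. Let $w'=(u'-c_j)/r_j$. If $\|w'\|_\infty\ge2$, the wall has profile at least $\|w'\|_\infty$. It then dominates all facets of this stage and, by (a), all later functions.

Suppose instead that $\|w'\|_\infty<2$. By (b), pieces of earlier stages lie strictly below the current wall at $u'$. So $(u-u')/\delta$ is a convex combination of subgradients of stage-$j$ pieces. Each of these has $\ell_\infty$ norm at most $r_j(2/n+2)$, whence $\|w-w'\|_\infty\le4\delta$.

At $w'$, facet $i$ therefore has profile at least $|w_{k_i}|-4\delta-8\delta i$, and each later facet of the stage has profile at most this number. Thus the largest of the $n$ facet profiles at $w'$, call it $M$, belongs to a facet already defined. Moreover,
$$M\ge-12\delta n,\qquad \langle\sigma,w'\rangle/n\le M+8\delta n.$$
Consequently
$$\bar\pi(w')\le\tfrac M2+4\delta n-\tfrac18+5\theta\le M+10\delta n+5\theta-\tfrac18=M,$$
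and the claim follows from (a).

**Two consistent instances.** Let $\Phi$ be the maximum of all pieces after $J$ stages. Define
$$\varphi_\pm(x)=\max\Big\{\Phi(u)+\tfrac\omega2(|\tau|+\rho)^2,\ Q_J(u)+\tfrac\omega2(\tau\mp\rho)^2\Big\}+\tfrac\omega2\|v\|^2,$$
$$g_\pm(x)=\min_{x'}\Big\{\varphi_\pm(x')+\frac{\|x-x'\|^2}{2\delta}\Big\}.$$
For each query, $\varphi_\pm\ge\varphi_{\rm cur}$ everywhere, and the claim gives equality at the point $x'$ used in the answer. So that point also attains the minimum defining $g_\pm(x)$, and the answer equals $\nabla g_\pm(x)$.

The functions $\varphi_\pm$ are $\omega$-strongly convex. Their Moreau envelopes $g_\pm$ are therefore $\frac1\delta$-smooth and $\frac\omega{1+\delta\omega}$-strongly convex, with the same minimizers. The ratio of these two constants is $1+1/(\delta\omega)=\kappa$.

By the choice of $J$,
$$2\omega\rho^2=\frac{720n^2\varepsilon^2}{\kappa-1}\le\frac{768n^2\varepsilon^2}\kappa\le3r_J^2.$$
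By (b), the second entry of the maximum in $\varphi_\pm$ is thus active at its own minimizer. Hence $g_\pm$ is minimized at $(c_J,\pm\rho,0)$.

Both minimizers have norm at most $\sqrt n$, because $\|c_J\|\le\frac{40}{79}\sqrt n$. They are $3\varepsilon\sqrt n$ apart, so no output is within $\varepsilon\sqrt n$ of both. Rescaling the variable and the function gives instances in the normalization of Section 2. ∎

### D.2 Product Queries

Suppose that the algorithm makes $N$ product calls, where $2N+1\le\min\{d_x,d_y\}$ and $N+1<\chi\log\frac1\varepsilon$. Put $s=\chi/2\ge1$ and $q=e^{-\operatorname{arsinh}(1/\chi)}$. Then $s(1/q-q)=1$ and $q^{N+1}\ge e^{-(N+1)/\chi}>\varepsilon$.

Set $s_1=\dots=s_N=s$ and $s_{N+1}=\sqrt{sq}\le s$. We will choose orthonormal vectors $e_1,\dots,e_{N+2}$, the odd ones in the $x$-block and the even ones in the $y$-block. Define
$$S=\sum_{i=1}^{N+1}s_i\,(e_{i+1}e_i^\top-e_ie_{i+1}^\top).$$
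This map has the form $(x,y)\mapsto(Ay,-A^\top x)$ with $\|A\|\le2s=\chi$.

Fix $e_1$, put $b=(1+sq)\sqrt{1-q^2}$, and take $g=\frac12\|x\|^2-b\langle e_1,x\rangle$ and $h=\frac12\|y\|^2$. The saddle point solves $z+Sz=be_1$. Substitution shows that
$$z^*=\sqrt{1-q^2}\,\sum_{i=1}^{N+1}(-q)^{i-1}e_i+(-q)^{N+1}e_{N+2},\qquad\|z^*\|=1.$$

On receiving query $k$, choose $e_{k+1}$ orthogonal to all earlier $e_i$ and to all queries so far. After the last query, choose $e_{N+2}$ in the same way. Each choice imposes at most $N+(N+1)/2<2N+1$ linear constraints within one block, so it is possible.

Query $k$ is orthogonal to every $e_i$ with $i>k$. Its answer therefore depends only on $e_1,\dots,e_{k+1}$ and can be given immediately. Replacing $e_{N+2}$ by $-e_{N+2}$ changes no answer, but it moves $z^*$ by $2q^{N+1}>2\varepsilon$. The algorithm fails on one of the two instances. ∎
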